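# Local Effective Dimension in Variance Reduced Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Vainsencher, Liu and Zhang bounded the running time of SVRG by how strongly the losses curve on a ball around the optimum. We show that it is enough to pay for the number of directions in which they curve at the optimum. For linear prediction with arbitrary convex losses, we reach high accuracy in time $\tilde O(N+\mathcal D\min\{\mathcal M,\mathcal K+\mathcal D^{3/2}\})$. Here $N$ is the input size, $\mathcal D$ is a local effective dimension, $\mathcal K$ is a soft count of curved losses, and $\mathcal M$ is at most the average local condition number. The algorithm is given none of the last three quantities. Up to logarithmic factors, the bound is never worse than those of Local SVRG and accelerated variance reduction, and it can be polynomially better. The main tool is a smoothing scheme that charges for curvature through a log-determinant and competes with the best smoothing in hindsight. As an application, quantile regression with noisy labels is solved in time governed by its statistical dimension.

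## 1 Introduction

The problem studied here is to minimize, over $w\in\mathbb R^d$,

$$P(w)=n^{-1}\sum_{i=1}^n\phi_i(x_i^\top w)+R(w),\qquad R(w)=\tfrac{\mu_0}{2}\|w\|^2 .$$

The losses $\phi_i:\mathbb R\to\mathbb R$ are convex and the $x_i$ are nonzero. The objective is $\mu$-strongly convex with minimizer $w^*$, and $0\le\mu_0\le\mu$. Let $N$ be $n+d$ plus the number of nonzero data entries. Time counts real arithmetic operations, random samples, and evaluations of a loss or its subgradient.

Vainsencher, Liu and Zhang [1, Theorem 5] showed that a localized SVRG [2] halves the suboptimality of $\tilde w$ in time

$$O(d(n+m)),\qquad m=\frac{128}{n\mu}\sum_iL_{i,2r}+3,\qquad r=\frac2\mu\|\nabla P(\tilde w)\|, \tag{1}$$

where $L_{i,r}$ is the smoothness of $\phi_i(x_i^\top\cdot)$ on the ball $B(w^*,r)$. Accelerated methods [3, 4] have since been refined to $\tilde O(n+\sum_i\sqrt{L_i/(n\mu)})$ steps for known global constants $L_i$ [5, 6]. Interior point methods avoid condition numbers but pay for the full dimension. They take time $\tilde O(nd+d^{5/2})$ for linear programs [7], and about $n^{2.38}$ [8] or $\tilde O(nd+d^6\sqrt n)$ [9] for general losses.

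All these bounds can overcharge. A sum of smoothness constants counts a direction again for every loss that curves along it. A maximum over a ball charges fully for a sharp bend far from $w^*$. The next two definitions address these two effects.

**Definition 1.** A vector $q\in[0,\infty]^n$ is an *$(r,\eta)$-profile* if there are slopes $g_i$ and slacks $\eta_i\ge0$ with $\sum_i\eta_i\le\eta$ such that, whenever $q_i<\infty$ and $w\in B(w^*,r)$,

$$n^{-1}\big[\phi_i(x_i^\top w)-\phi_i(x_i^\top w^*)-g_ix_i^\top(w-w^*)\big]\le\tfrac{\mu q_i}{2}\|w-w^*\|^2+\eta_i .$$

For example, $q_i=L_{i,r}/(n\mu)$ is an $(r,0)$-profile. Much smaller profiles may exist, because the inequality is anchored only at $w^*$.

**Definition 2.** With $a_i=x_i/\|x_i\|$ and $H=\sum_iq_ia_ia_i^\top$, put

$$\mathcal D(q)=\operatorname{tr}H(I+H)^{-1},\qquad \mathcal K(q)=\sum_i\frac{q_i}{1+q_i},\qquad \mathcal M(q)=\sum_i\frac{q_i}{\sqrt{1+q_i}},$$

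taking limits for infinite entries. We call $\mathcal D$ the *local effective dimension*. Finally, put

$$\mathcal T(q)=N+\mathcal D(q)\min\big\{\mathcal M(q),\ \mathcal K(q)+\mathcal D(q)^{3/2}\big\}.$$

*Remark 3.* Each of $\mathcal D,\mathcal K,\mathcal M$ is nondecreasing, concave, subadditive and zero at $0$. Moreover, $\mathcal D$ is the sum of the leverage scores $\tau_i(q)=q_ia_i^\top(I+H)^{-1}a_i\le q_i/(1+q_i)$. Hence

$$\mathcal D\le\mathcal K\le\mathcal M\le\min\Big\{\sum_iq_i,\sum_i\sqrt{q_i}\Big\},\qquad \mathcal D\le d,\qquad \mathcal K\le\#\{i:q_i>0\}. \tag{2}$$

Our main result, Theorem 11, attains time $\tilde O(\mathcal T(q))$ for the best profile $q$, without knowing it. This improves each part of (1). The term $nd$ becomes $N$, and the factor $d$ becomes $\mathcal D$. The step count $m$ becomes $\min\{\mathcal M,\mathcal K+\mathcal D^{3/2}\}$, which stays bounded however ill conditioned the problem is.

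Consider the hinge loss, smoothed on $[1-\gamma,1]$ for some $\gamma\ge0$. Let $\theta_i$ be the distance from $x_i^\top w^*$ to that interval. Since $(|t|-\theta_i)_+\le t^2/(4\theta_i)$, the numbers $q_i=\|x_i\|^2/(2n\mu\theta_i)$ form an $(\infty,0)$-profile. Write

$$\Sigma=n^{-1}\sum_ix_ix_i^\top,\qquad d_\kappa=\operatorname{tr}\kappa\Sigma(I+\kappa\Sigma)^{-1}.$$

Then $\mathcal D\le\#\{i:\theta_i\le\theta\}+d_{1/(2\mu\theta)}$ for every $\theta>0$.

For a numerical comparison, take $n=d$, unit data vectors, eigenvalues of $\Sigma$ of order $j^{-2}$, $\mu=n^{-1.4}$ and $\gamma=1/n$. Suppose $O(n^{0.8})$ of the $\theta_i$ are below $n^{-0.2}$. Our bound is then $\tilde O(n^2)$, nearly linear for dense data. While the ball meets the curved part of most losses, (1) is of order $n^{3.4}$, and the accelerated bound is $n^{2.7}$. Both definitions matter here. The effective dimension of the global constants is $\Theta(n)$. If most $\theta_i$ are $O(1)$, then $d\sum_i\sqrt{q_i}=\Omega(n^{2.2})$ even for the profile above.

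The closest earlier bounds in terms of effective dimension concern ridge regression [10] and generalized self-concordant losses [11]. Input-sparsity algorithms for generalized linear models [12] need growth conditions on the losses. Working set methods [13] discard losses that are locally affine. Quadratic upper bounds anchored at a minimizer were studied, for a single function, in [14].

Section 2 treats losses with known smoothness and builds on existing ideas. These are gradient-corrected subproblems [15], algorithmic stability [16], iterative dual random projection [17, 18], and piecewise linear approximation of separable objectives [19]. The main new step is in Section 3, which removes the need to know a profile or to have smooth losses. Its log-determinant potential is in the spirit of the volumetric barrier [20].

## 2 Effective dimension and variance reduction

For $q\in(0,\infty)^n$, let $\mathsf S(q)$ denote the problem of minimizing

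$$\Phi(w)=\sum_ih_i(a_i^\top w)+\tfrac12\|w-w_c\|^2 .$$

Each $h_i$ is convex, has a $q_i$-Lipschitz derivative, and is given explicitly by $\tilde O(1)$ quadratic pieces.

Throughout, *polynomial* means bounded by a fixed power of a size parameter $\Gamma\ge 2nd$, and $\tilde O$ hides powers of $\log\Gamma$. We assume that $q_i$, $|h_i'(0)|$ and $\|w_c\|$ are polynomial. To *solve* a problem is to reach any prescribed inverse polynomial accuracy. *With high probability* refers to any prescribed inverse polynomial failure probability. Since $\Phi$ is 1-strongly convex and $(1+\sum_iq_i)$-smooth, accuracy in value and accuracy in distance are interchangeable.

We use four published results.

* **(F1)** [21] For a fixed distortion, there is a random matrix $S$ with $O(k\log(k/\delta))$ rows and $O(\log(k/\delta))$ nonzeros per column that embeds any fixed $k$-dimensional subspace with probability $1-\delta$.
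* **(F2)** [5, Section 6] Consider $\sum_ih_i(c_i^\top v)+\frac12\|v\|^2$ with convex 1-smooth $h_i$. The stochastic primal-dual method with optimal serial sampling converges linearly in expected squared distance, at rate $1-\Omega(1/\sum_i\sqrt{1+\|c_i\|^2})$. A step uses one scalar proximal map and $O(1)$ vector operations.
* **(F3)** [7, Theorem 1.2] An $\ell_1$ regression with $n'$ rows, $k'$ columns and polynomial entries can be solved with high probability in time $\tilde O(n'k'+k'^{5/2})$.
* **(F4)** [3] A 1-strongly convex $\Phi$ can be minimized by solving $\tilde O(\sqrt\nu)$ problems of the form $\min_w\Phi(w)+\frac{\nu-1}2\|w-u\|^2$.

### 2.1 Three reductions

The first reduction removes losses. Let $D_i(w,u)$ be the Bregman divergence of $h_i(a_i^\top\cdot)$. Draw independent Bernoulli variables $\chi_i$ with means $p_i=\min\{1,16q_i\}$. At a reference point $\tilde w$, define

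$$\hat\Phi(w)=\Phi(w)+\sum_i(\chi_i/p_i-1)D_i(w,\tilde w). \tag{3}$$

Unsampled losses enter $\hat\Phi$ only through their tangents at $\tilde w$.

**Lemma 4.** *The minimizer $\hat w$ of $\hat\Phi$ satisfies $\mathbb E\,\Phi(\hat w)-\min\Phi\le\frac15(\Phi(\tilde w)-\min\Phi)$.*

*Proof.* Let $\bar w$ minimize $\Phi$. Put $e_i(w)=D_i(w,\bar w)$ and $E=\Phi(\tilde w)-\Phi(\bar w)$. Then

$$\Phi(w)-\Phi(\bar w)=\sum_ie_i(w)+\tfrac12\|w-\bar w\|^2,\qquad\|\nabla e_i\|^2\le2q_ie_i .$$

The gradient $\xi=\nabla\hat\Phi(\bar w)=-\sum_i(\chi_i/p_i-1)\nabla e_i(\tilde w)$ therefore has $\mathbb E\|\xi\|^2\le E/8$. Strong convexity bounds the Bregman divergence of $\hat\Phi$:

$$Y:=\sum_i\frac{\chi_i}{p_i}e_i(\hat w)+\tfrac12\|\hat w-\bar w\|^2\le\tfrac12\|\xi\|^2 .$$

Let $\hat w^i$ be the minimizer when $\chi_i$ is reset to 1. If $\chi_i=0$, then $p_i=16q_i$ and

$$\|\hat w-\hat w^i\|\le\|\nabla\hat\Phi(\hat w^i)\|=p_i^{-1}\|\nabla e_i(\hat w^i)-\nabla e_i(\tilde w)\| .$$

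As $\sqrt{e_i}$ is $\sqrt{q_i/2}$-Lipschitz, this gives $\sqrt{e_i(\hat w)}\le\frac{17}{16}\sqrt{e_i(\hat w^i)}+\frac1{16}\sqrt{e_i(\tilde w)}$. Thus $e_i(\hat w)\le3e_i(\hat w^i)+e_i(\tilde w)/128$, which also holds when $\chi_i=1$. Independence gives $\mathbb E\,e_i(\hat w^i)=\mathbb E[\chi_ie_i(\hat w)/p_i]$. Summing, the expected suboptimality is at most $3\,\mathbb EY+E/128\le25E/128$. ∎

The second reduction removes coordinates. The iteration is a form of dual random projection [17, 18], and the block argument in the proof is from [22].

**Lemma 5.** *Let $h$ be convex and 1-smooth, and let $u^*$ minimize $h(Au)+\frac12\|u\|^2$. Suppose $\operatorname{tr}A^\top A(I+A^\top A)^{-1}\le k$ for an integer $k\ge 1$. Take $S$ from (F1) for dimension $2k$ and distortion $1/6$ in squared norms, and put $C=AS^\top$. With high probability, the iteration*

$$y=(AA^\top-CC^\top)\alpha,\qquad v=\arg\min_v\ h(Cv-y)+\tfrac12\|v\|^2,\qquad\alpha^+=\nabla h(Cv-y) \tag{4}$$

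*halves $\|\alpha-\alpha^*\|_K$. Here $K=I+AA^\top$, and $\alpha^*=\nabla h(Au^*)$ satisfies $u^*=-A^\top\alpha^*$. Also, $\hat K=I+CC^\top$ satisfies $\frac23K\preceq\hat K\preceq\frac43K$.*

*Proof.* The matrix $Y=A^\top K^{-1/2}$ has $\|Y\|\le1$ and $\|Y\|_F^2\le k$. Split its singular value decomposition into consecutive blocks $Y_j$ of $k$ terms, so that $\sum_j\|Y_j\|^2\le1+\|Y\|_F^2/k\le2$. By a union bound, $S$ embeds the joint column span of every pair of blocks. For a unit vector $z$ with components $z_j$ in the right singular spaces,

$$|z^\top Y^\top(S^\top S-I)Yz|\le\tfrac16\Big(\sum_j\|Y_j\|\|z_j\|\Big)^2\le\tfrac13 .$$

This proves the claim about $\hat K$.

The function $\psi=h^*-\frac12\|\cdot\|^2$ is convex. The dual optimality conditions are

$$-K\alpha^*\in\partial\psi(\alpha^*),\qquad-\hat K\alpha^+-(K-\hat K)\alpha\in\partial\psi(\alpha^+).$$

With $e=\alpha-\alpha^*$ and $e^+=\alpha^+-\alpha^*$, monotonicity of $\partial\psi$ yields

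$$\tfrac23\|e^+\|_K^2\le\|e^+\|_{\hat K}^2\le\langle e^+,(\hat K-K)e\rangle\le\tfrac13\|e^+\|_K\|e\|_K .\qquad∎$$

The third reduction simplifies a scalar loss. Call a convex $f:\mathbb R\to\mathbb R$ *tame* if it is $G$-Lipschitz and affine on each side of an interval $[-\beta,\beta]$, with $G$ and $\beta$ known and polynomial.

**Lemma 6.** *Let $f$ be tame, and let $|z|$ and $1/\zeta$ be polynomial. From $\tilde O(1)$ values of $f$ one can construct a convex, $G$-Lipschitz, piecewise linear $\hat f\ge f$ such that*

$$\hat f(z+t)\le\tfrac12f(z)+\tfrac12f(z+2t)+\zeta\qquad\text{for all }t .$$

*Proof.* Put $s=\zeta/(2G)$ and take the least $J\ge0$ with $2^Js\ge|z|+\beta$. Interpolate $f$ at $z$ and at $z\pm2^js$ for $0\le j\le J$. Keep $\hat f=f$ beyond the outer nodes.

Beyond those nodes the claim is convexity, and for $|t|\le s$ it follows from the Lipschitz bound. For $s\le t\le2^Js$, choose a node $z+t'$ with $t\le t'\le2t$. Then

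$$\frac{\hat f(z+t)-f(z)}t\le\frac{f(z+t')-f(z)}{t'}\le\frac{f(z+2t)-f(z)}{2t}.$$

Negative $t$ is symmetric. ∎

### 2.2 The Core-SVRG algorithm

We call the minimization in (4) the *core*. After both size reductions it has about $\mathcal K$ losses and $\mathcal D$ variables.

**Algorithm 1** One epoch of Core-SVRG, given $\tilde w$ and $k\ge\mathcal D(q)$.

1. Sample (3). After translating the variable, write it as $h(Au)+\frac12\|u\|^2$ plus a constant. Here $h$ is separable and 1-smooth, and $A$ has a row $\sqrt{q_i/p_i}\,a_i^\top$ for each sampled $i$.
2. Draw the sketch of Lemma 5 for the bound $20k$.
3. From $\alpha=0$, perform $\tilde O(1)$ iterations (4). Solve each core by the cheaper of the two methods in the proof below.
4. Return the better of $\tilde w$ and the point corresponding to $u=-A^\top\alpha$.

**Theorem 7.** *Given a polynomial $\nu\ge1$ and an integer $k\ge\mathcal D(q/\nu)$, problem $\mathsf S(q)$ can be solved with high probability in time*

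$$\tilde O\Big(\sqrt\nu\,\big[N+k\min\{\mathcal M(q/\nu),\ \mathcal K(q/\nu)+k^{3/2}\}\big]\Big).$$

*Proof.* Each subproblem in (F4), divided by $\nu$, is an instance of $\mathsf S(q/\nu)$. So assume $\nu=1$. We may also assume $k\le d$.

Put $\hat q_i=\chi_iq_i/p_i$. The choice of $p_i$ and the concavity of $\mathcal D$ give

$$\mathbb E\sum_i\chi_i=O(\mathcal K(q)),\qquad\mathbb E\sum_i\chi_i\sqrt{1+\hat q_i}=O(\mathcal M(q)),\qquad\mathbb E\,\mathcal D(\hat q)\le k .$$

With probability at least $17/20$, none of the three quantities exceeds 20 times its mean. Work on this event. The core has $k'=\tilde O(k)$ variables, and the work outside the core solves is $\tilde O(N+k\mathcal K)$. Since (4) is a contraction, inverse polynomial errors in these solves cause only an inverse polynomial error in $u$.

*First method.* The rows of $C$ satisfy $1+\|c_i\|^2=\hat K_{ii}\le\frac43(1+\hat q_i)$. Thus (F2) solves the core in time $\tilde O(k\mathcal M)$.

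*Second method.* The core objective $\Theta$ is a sum of $O(\mathcal K)+k'$ scalar convex functions of affine forms, counting the terms $v_j^2/2$. Its level set $\{\Theta\le\Theta(0)\}$ lies in the interior of $B(0,\varrho)$, where $\varrho=1+2\|\nabla\Theta(0)\|$. Continue each scalar function by tangents outside the range of its argument on this ball. The functions become tame. By convexity, the level set and the values on it are unchanged.

Apply Lemma 6 to every term at the current point $v$. This gives $\hat\Theta\ge\Theta$ with

$$\hat\Theta\big((v+v^*)/2\big)\le\tfrac12\Theta(v)+\tfrac12\Theta(v^*)+\zeta',$$

where $v^*$ is the minimizer and $\zeta'$ is as small an inverse polynomial as we wish. Up to a constant, $\hat\Theta$ is a linear function $\langle g,\cdot\rangle$ plus $\tilde O(\mathcal K+k)$ absolute values of affine forms. Replace the linear function by $|\langle g,\cdot\rangle+\varrho\|g\||-\varrho\|g\|$, which dominates it and agrees with it on the ball. The result is an $\ell_1$ regression, and solving it halves the suboptimality up to negligible error. Repeat $\tilde O(1)$ times from $v=0$, always keeping the better point. By (F3), this solves the core in time $\tilde O(k\mathcal K+k^{5/2})$.

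Finally, by Lemma 4, the exact minimizer of (3) halves the suboptimality with probability at least $3/5$. Discard any epoch that exceeds the time bounds above. Each epoch then halves the suboptimality, up to negligible error, with probability at least $2/5$, and never increases it. Hence $\tilde O(1)$ epochs suffice. ∎

## 3 Competing with an unknown profile

Theorem 7 needs known, global smoothness constants. A profile only describes the losses as seen from $w^*$, and they may look very different from the current iterate. We therefore optimize over the iterate and the smoothing together.

Consider

$$\Phi(w)=\sum_if_i(a_i^\top w)+\tfrac12\|w\|^2 \tag{5}$$

with tame $G$-Lipschitz $f_i$. A *cover* is a point $w$ together with quadratics $Q_i\ge f_i$ on $\mathbb R$. Its curvatures are $q_i=Q_i''$, and its *excess* is

$$U=\sum_iQ_i(a_i^\top w)+\tfrac12\|w\|^2-\min\Phi\ \ge\ \Phi(w)-\min\Phi .$$

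We allow $q_i=\infty$, in which case $Q_i(a_i^\top w)$ means $f_i(a_i^\top w)$. Covers always exist, because

$$f_i(z+t)\le f_i(z)+\tfrac s2t^2+\tfrac{G^2}{2s}\qquad(s>0). \tag{6}$$

### 3.1 The Priced Smoothing algorithm

Each round offers every loss a lower and a higher curvature, at a price. The next lemma turns this choice into a smooth convex loss.

**Lemma 8.** *Let $\hat f$ be convex, $G$-Lipschitz and piecewise linear with $J$ pieces. Let $0<s_1<s_2$ and $c\ge0$. In time polynomial in $J$ one can construct a convex, $G$-Lipschitz, $s_2$-smooth function $h$ with $O(J)$ quadratic pieces such that:*

1. *$h\le Q+cQ''$ for every quadratic $Q\ge\hat f$ with $Q''\in\{s_1,s_2\}$.*
2. *Given $z$, one can find in time polynomial in $J$ a quadratic $Q\ge\hat f$ with $Q''\in[s_1,s_2]$ and $Q(z)+cQ''\le h(z)$.*

*Proof.* Write $\hat f(z)=\max_l(\beta_lz-\gamma_l)$. Then $Q\ge\hat f$ exactly when $Q^*(\beta_l)\le\gamma_l$ for all $l$. Let $e_j(\beta)$ be $\beta^2/(2s_j)$ plus the lower convex hull of the points $(\beta_l,\gamma_l-\beta_l^2/(2s_j))$, with value $+\infty$ outside $[\min_l\beta_l,\max_l\beta_l]$. A quadratic of curvature $s_j$ dominates $\hat f$ exactly when $Q^*\le e_j$.

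Define $h$ by $h^*=\max_j(e_j-cs_j)$. This conjugate is $1/s_2$-strongly convex, has $O(J)$ quadratic pieces, and has domain within $[-G,G]$. The stated regularity and part 1 follow.

For part 2, let $\beta=h'(z)$. Since $z\in\partial h^*(\beta)$, we can write $z=\sum_j\theta_jz_j$ with $z_j\in\partial e_j(\beta)$, where the convex weights $\theta_j$ are supported on the indices attaining the maximum. Define

$$Q^*(b)=\sum_j\theta_j\Big[e_j(\beta)+z_j(b-\beta)+\frac{(b-\beta)^2}{2s_j}\Big].$$

Strong convexity gives $Q^*\le\sum_j\theta_je_j$, so $Q\ge\hat f$. The curvature $Q''=(\sum_j\theta_j/s_j)^{-1}$ lies between $s_1$ and $\sum_j\theta_js_j$. Finally $(Q^*)'(\beta)=z$, so $Q(z)=z\beta-Q^*(\beta)=h(z)-c\sum_j\theta_js_j$. ∎

The prices come from a *budget* $(\nu,k,b,\mathcal B)$, where $\nu,k,b\ge1$ are polynomial and $\mathcal B\in\{\mathcal K,\mathcal M\}$. Its *cost* is $\sqrt\nu(N+kb)$ if $\mathcal B=\mathcal M$, and $\sqrt\nu(N+kb+k^{5/2})$ if $\mathcal B=\mathcal K$. Define

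$$\Psi(q)=\frac1k\log\det\big(I+H(q/\nu)\big)+\frac1b\sum_i\varphi(q_i/\nu),$$

where $\varphi(x)=\log(1+x)$ for $\mathcal K$ and $\varphi(x)=2(\sqrt{1+x}-1)$ for $\mathcal M$. The function $\Psi$ is concave. The prices $\pi_i=q_i\partial_i\Psi$ are nonnegative and sum to

$$\Pi(q)=\mathcal D(q/\nu)/k+\mathcal B(q/\nu)/b .$$

Fix a tolerance $\eta$ with $1/\eta$ polynomial, and enlarge $G$ if necessary so that $\eta\le nG^2$. Put $\bar q=4nG^2/\eta$ and $\Lambda=2+\log(1+n\bar q)$. For $q\in(0,\bar q]^n$ and any $q^\circ\ge0$,

$$\Pi(q)\le\Psi(q)\le\Lambda\Pi(q),\qquad\sum_{i:\,q_i<8q_i^\circ}\pi_i(q)\le8\,\Pi(q^\circ). \tag{7}$$

The first claim follows, eigenvalue by eigenvalue and coordinate by coordinate, from

$$\tfrac{x}{1+x}\le\log(1+x)\le\big(1+\log(1+x)\big)\tfrac x{1+x},\qquad\tfrac x{\sqrt{1+x}}\le2(\sqrt{1+x}-1)\le\tfrac{2x}{\sqrt{1+x}} .$$

For the second, set the other coordinates of $q$ to zero. This can only increase the remaining leverage scores, so the sum is at most $\Pi(8q^\circ)\le8\Pi(q^\circ)$.

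**Algorithm 2** Priced Smoothing, given $\eta$ and a budget.

1. Start at $w=0$ with the cover (6) for $z=0$ and $s=1/n$. Set $\lambda=n^2G^2$.
2. While $\lambda>\eta$:
   * (a) Compute $\hat\pi\ge0$ with $\|\hat\pi-\pi(q)\|_1\le\Pi(q)/16+1$. **Abort** if $\sum_i\hat\pi_i>600\Lambda$.
   * (b) Form $\hat f_i$ by Lemma 6, with center $a_i^\top w$ and $\zeta=\lambda/n$.
   * (c) Form $h_i$ by Lemma 8, with $s_1=q_i/2$, $s_2=\min\{4q_i,\bar q\}$ and $c=\lambda\hat\pi_i/q_i$.
   * (d) Let the new $w$ minimize $\sum_ih_i(a_i^\top w)+\frac12\|w\|^2$ to within $\lambda$. Obtain the new $Q_i$ from part 2 of Lemma 8 at $a_i^\top w$.
   * (e) Multiply $\lambda$ by $1-1/(8\Lambda)$.
3. Return $w$.

**Theorem 9.** *With high probability, Algorithm 2 has the following properties.*

1. *Its running time is $\tilde O(1)$ times the cost of the budget.*
2. *If it returns $w$, then $\Phi(w)-\min\Phi\le2\cdot10^4\Lambda\eta$.*
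3. *If some cover has excess at most $\eta$ and curvatures $q^\circ$ with $\Pi(q^\circ)\le2$, then it does not abort.*

*Remark 10.* Part 2 holds for every budget, so completing a run certifies the answer. The smooth solver is used as a black box. Any better bound for $\mathsf S(q)$ that is polynomial in $\mathcal D$ and $\mathcal B$ would transfer in the same way.

*Proof.* **Time.** There are $\tilde O(1)$ rounds, and initially $\Pi(q)\le\Psi(q)\le2$. Passing the test in (a) implies $\Pi(q)\le700\Lambda$, and hence $\Pi(4q)\le2800\Lambda$. Step (d) is an instance of $\mathsf S(4q)$, and the next curvatures are at most $4q$. So Theorem 7 can always be called with the valid bounds $2800\Lambda k$ on $\mathcal D$ and $2800\Lambda b$ on $\mathcal B$.

In (a), only the scores $\tau_i(q/\nu)$ need to be estimated. We use random projections, as in [23]. Let $A$ have rows $\sqrt{q_i/\nu}\,a_i^\top$, and let $g,g'$ be independent standard Gaussian vectors. The minimizer $y$ of $\frac12\|Ay-g\|^2+\frac12\|y-g'\|^2$ is a centered Gaussian with covariance $(I+A^\top A)^{-1}$. Thus $(Ay)_i$ has variance $\tau_i(q/\nu)$. Averaging $\tilde O(1)$ independent squares gives relative error $1/16$ for all $i$. Each sample requires solving an instance of $\mathsf S(q/\nu)$, and the additive 1 in (a) absorbs the solver error.

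**One round.** Let $(w^\circ,Q^\circ)$ be any cover with excess $U^\circ$ and curvatures $q_i^\circ\le\bar q/4$. Put $\rho_i=4$ if $q_i<8q_i^\circ$, and $\rho_i=1/2$ otherwise. With primes marking the new cover, we claim

$$U'+\lambda\sum_i\hat\pi_i\frac{q_i'}{q_i}\le\tfrac34U+\tfrac14U^\circ+\lambda\sum_i\hat\pi_i\rho_i+2\lambda . \tag{8}$$

Fix $i$, and write $z=a_i^\top w$, $z^\circ=a_i^\top w^\circ$ and $y=\frac34z+\frac14z^\circ$. Lemma 6 gives

$$\hat f_i(y+t)\le\tfrac12Q_i(z)+\tfrac12f_i\big(\tfrac{z+z^\circ}2+2t\big)+\lambda/n .$$

By convexity, the value of $f_i$ on the right is at most each of

$$\tfrac12Q_i(z+4t)+\tfrac12Q_i^\circ(z^\circ)\qquad\text{and}\qquad\tfrac12Q_i(z)+\tfrac12Q_i^\circ(z^\circ+4t).$$

So $\hat f_i$ has a quadratic majorant of curvature $4\min\{q_i,q_i^\circ\}$ whose value at $y$ is $\frac34Q_i(z)+\frac14Q_i^\circ(z^\circ)+\lambda/n$. This curvature is at most $s_2$, and it is at most $s_1$ when $q_i\ge8q_i^\circ$. Add a multiple of $t^2$ to raise it to $s_1$ in that case, and to $s_2$ otherwise. Part 1 of Lemma 8 gives

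$$h_i(y)\le\tfrac34Q_i(z)+\tfrac14Q_i^\circ(z^\circ)+\lambda/n+\lambda\hat\pi_i\rho_i .$$

Compare the output of (d) with $\frac34w+\frac14w^\circ$. Convexity of $\|\cdot\|^2$ and part 2 of Lemma 8 then give (8).

**Accuracy.** Take $w^\circ=\arg\min\Phi$ and the cover (6) with $s=\bar q/4$. Its excess is $\eta/2$. In a round that passes the test, (8) gives $U'\le\frac34U+2403\Lambda\lambda$. Initially $U\le\lambda$, because $\min\Phi\ge\Phi(0)-n^2G^2/2$. Step (e) retains at least $7/8$ of $\lambda$. By induction, $U\le8\cdot2403\Lambda\lambda$ throughout. At termination $\lambda\le\eta$, which proves part 2.

**No abort.** Take the cover of part 3. Replace every quadratic of curvature above $\bar q/4$ by (6), centered at $a_i^\top w^\circ$, with $s=\bar q/4$. Then $\Pi(q^\circ)\le2$ still holds, and $U^\circ\le\frac32\eta\le\frac32\lambda$ in every round.

Both $\rho_i$ and $q_i'/q_i$ lie in $[1/2,4]$. Replacing $\hat\pi$ by $\pi$ on both sides of (8) therefore costs at most $4\lambda\|\hat\pi-\pi\|_1\le\lambda(\Pi(q)/4+4)$. Concavity and (7) give

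$$\Psi(q')\le\Psi(q)-\Pi(q)+\sum_i\pi_i\frac{q_i'}{q_i},\qquad\sum_i\pi_i\rho_i\le\tfrac12\Pi(q)+56 .$$

Combining these inequalities,

$$U'+\lambda\Psi(q')\le\tfrac34U+\lambda\Psi(q)-\tfrac\lambda4\Pi(q)+63\lambda\le\Big(1-\frac1{4\Lambda}\Big)\big(U+\lambda\Psi(q)\big)+63\lambda .$$

The bound $U+\lambda\Psi(q)\le504\Lambda\lambda$ holds initially. It persists because

$$504\Lambda\Big(1-\frac1{4\Lambda}\Big)+63=504\Lambda\Big(1-\frac1{8\Lambda}\Big).$$

As $U\ge0$, we obtain $\Pi(q)\le504\Lambda$. Hence $\sum_i\hat\pi_i\le600\Lambda$ in every round. ∎

### 3.2 The Local Core-SVRG algorithm

Suppose we are given $\tilde w$, a bound $\Delta\ge P(\tilde w)-P(w^*)$, a target $0<\varepsilon<\Delta$ and a failure probability $\delta$. Put $r_0=\sqrt{2\Delta/\mu}$. Let $G_0$ be a known Lipschitz constant of $R$ and of every $\phi_i(x_i^\top\cdot)$ on $B(\tilde w,3r_0)$. The size parameter is

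$$\Gamma=\frac{2nd}\delta\Big(1+\frac\Delta\varepsilon+\frac{G_0^2}{\mu\varepsilon}\Big).$$

**Algorithm 3** Local Core-SVRG. Here $L$ is a sufficiently large constant multiple of $\log\Gamma$.

1. Continue each $\phi_i$ by tangents outside the interval with endpoints $x_i^\top\tilde w\pm2r_0\|x_i\|$. Call the resulting objective $\bar P$, and set $w^0=\tilde w$.
2. For $s=0,1,\dots$, while $\Delta_s=2^{-s}\Delta>\varepsilon$:
   * (a) Translate and scale the variable so that $\bar P(w)+\frac\mu{2L}\|w-w^s\|^2$ takes the form (5), up to a constant.
   * (b) Run Algorithm 2 with $\eta=2\Delta_s/L$. Try the budgets whose entries $\nu,k,b$ are powers of two, in order of increasing cost. Let $w^{s+1}$ be the first point returned.
3. Return the last iterate $\hat w$.

**Theorem 11.** *With probability at least $1-\delta$, Algorithm 3 returns $\hat w$ with $P(\hat w)-P(w^*)\le\varepsilon$ in time*

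$$\tilde O\Big(\inf_q\ \inf_{\nu\ge1}\ \sqrt\nu\;\mathcal T(q/\nu)\Big),$$

*where $q$ ranges over all $(4r_0,\varepsilon)$-profiles. In particular, for each such profile the time is*

$$\tilde O\Big(N+\mathcal D(q)\min\big\{\mathcal M(q),\ \mathcal K(q)+\mathcal D(q)^{3/2}\big\}\Big).$$

*Remark 12.* In the setting of [1, Theorem 5], where $R=0$, take $\Delta=\|\nabla P(\tilde w)\|^2/(2\mu)$. Then $4r_0=2r$, so $q_i=L_{i,2r}/(n\mu)$ is admissible. One gradient step shows that the initial suboptimality is at least $\Delta/\sum_iq_i$, so $\varepsilon=\Delta/m$ more than halves it. By (2),

$$\mathcal T(q)\le N+d\min\Big\{m,\ \sum_i\sqrt{L_{i,2r}/(n\mu)}\Big\}.$$

If only $n'$ losses are not affine on the ball, as in [1, Theorem 10], then also $\mathcal T(q)=O(N+n'^{5/2})$, whatever their curvature.

*Proof.* Rescale so that $\mu=\varepsilon=1$. This leaves profiles unchanged. Put $f_i(z)=n^{-1}\phi_i(\|x_i\|z)$.

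**Localization.** The functions $\bar P$ and $P$ agree on $B(\tilde w,2r_0)\supseteq B(w^*,r_0)$, so $w^*$ minimizes $\bar P$. On the boundary of $B(w^*,r_0)$ the suboptimality is at least $\Delta$. By convexity, that of $\bar P$ exceeds $\Delta$ outside this ball. Thus every $w$ with $\bar P(w)\le P(w^*)+\Delta$ satisfies

$$\bar P(w)=P(w)\ge P(w^*)+\tfrac12\|w-w^*\|^2. \tag{9}$$

**From a profile to a cover.** Fix an admissible $q$ and an index with $q_i<\infty$. After rescaling $g_i$, let

$$D(t)=f_i(a_i^\top w^*+t)-f_i(a_i^\top w^*)-g_it,$$

and let $\bar D$ be the same expression for the continued loss. On $|t|\le4r_0$ we have $D\le u:=8q_ir_0^2+\eta_i$. Also $D\ge-u$ there, since $D(t)+D(-t)\ge0$. Subgradients on $|t|\le3r_0$ are therefore bounded by $2u/r_0$.

The interval kept in step 1 contains $|t|\le r_0$ and lies within $|t|\le3r_0$. So $\bar D$ is $2u/r_0$-Lipschitz and equals $D$ for $|t|\le r_0$. It follows that

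$$\bar D(t)\le\tfrac12q_i^+t^2+\eta_i\quad\text{for all }t,\qquad q_i^+=4u/r_0^2=32q_i+2\eta_i/\Delta .$$

Convexity now trades slack for curvature:

$$\bar D(t)\le\bar D(Lt)/L\le\tfrac L2q_i^+t^2+\eta_i/L .$$

Set $q_i^+=\infty$ when $q_i=\infty$.

Assume inductively that $\bar P(w^s)-P(w^*)\le\Delta_s$. By (9), the proximal term in (a) is at most $\Delta_s/L$ at $w^*$. The minimum of the objective in (a) is at least $P(w^*)$. The majorants above therefore give a cover at $w^*$ with excess at most $(\Delta_s+\varepsilon)/L\le\eta$.

The quadratic part of that objective has curvature at least $1/L$. After normalization, the cover thus has curvatures $q^\circ\le L^2q^+$. For $\mathcal F\in\{\mathcal D,\mathcal K,\mathcal M\}$ and $\nu\ge1$, Remark 3 gives

$$\mathcal F(q^\circ/\nu)\le L^2\big(32\,\mathcal F(q/\nu)+2\big). \tag{10}$$

**Progress.** The normalized losses are tame, with parameters polynomial in $\Gamma L$. Hence $\Lambda=O(\log(\Gamma L))$, and we may choose $L=O(\log\Gamma)$ with $L\ge10^5\Lambda$. By part 2 of Theorem 9, any returned point satisfies

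$$\bar P(w^{s+1})-P(w^*)\le\Delta_s/L+4\cdot10^4\Lambda\Delta_s/L\le\Delta_s/2 .$$

This closes the induction. By (9), the final guarantee holds for $P$ as well.

**Time.** Round $\nu$ up to a power of two. By (10) and part 3 of Theorem 9, some budget of cost $\tilde O(\sqrt\nu\,\mathcal T(q/\nu))$ does not abort. If $\mathcal D(q/\nu)<1$, take $\mathcal B=\mathcal K$, which costs $\tilde O(\sqrt\nu N)$.

A budget with $\nu=1$, $k\ge d$, $b\ge n$ and $\mathcal B=\mathcal K$ always succeeds. So only budgets of polynomial cost are tried, and there are $\tilde O(1)$ of them. There are also $\tilde O(1)$ stages. Part 1 of Theorem 9 and a union bound finish the proof. ∎

*Remark 13.* The logarithmic factors are substantial, whereas (1) has none. We claim neither a practical speedup nor optimality. Unlike [1], we do not allow an arbitrary smooth regularizer, because Lemma 5 uses the quadratic form of $R$.

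## 4 Evaluation of the bound under label noise

We now bound the local effective dimension using only the design and the noise level. The result covers the absolute, quantile, Huber and $\varepsilon$-insensitive losses. It does not assume that a linear model is correct.

**Theorem 14.** *Let $R=\frac\mu2\|\cdot\|^2$ and $\phi_i(z)=\phi(z-y_i)$, where $\phi$ is convex and $G$-Lipschitz. Let the $x_i$ be fixed, and let the $y_i$ be independent with densities at most $\rho$. Put $\kappa=\rho G/\mu$. For every $\varepsilon>0$, with probability at least $0.9$ over the labels, the bound of Theorem 11 is*

$$\tilde O\big(N+d_\kappa\min\{n,\kappa\operatorname{tr}\Sigma\}+d_\kappa^{5/2}\big).$$

*Remark 15.* For dense data, this is nearly linear time whenever $d_\kappa\le(nd)^{2/5}$. The dependence on $1/\varepsilon$ is polylogarithmic even for nonsmooth $\phi$.

*Proof.* Let $\psi$ be the convolution of $\phi$ with a Gaussian of width $\sigma$. Then $\phi\le\psi\le\phi+G\sigma$ and $\int\psi''\le2G$. Let $w^\sigma$ be the minimizer for the loss $\psi$, and define

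$$u_i=x_i^\top w^\sigma-y_i,\qquad\omega_i=\frac{\psi''(u_i)}{n\mu},\qquad W=I+\sum_j\omega_jx_jx_j^\top,\qquad\tau_i=\omega_ix_i^\top W^{-1}x_i<1 .$$

Differentiating the optimality condition gives $\partial u_i/\partial y_i=-(1-\tau_i)$, as in Stein's computation of degrees of freedom [24]. Condition on the other labels and change variables from $y_i$ to $u_i$. For measurable $g\ge0$, this yields

$$\mathbb E[(1-\tau_i)g(u_i)]\le\rho\int g . \tag{11}$$

Put $\tilde\omega_i=(1-\tau_i)\omega_i$, so that $\mathbb E\tilde\omega_i\le2\kappa/n$ by (11). Define $\tilde W$ and $\tilde\tau_i$ from these weights. Let the subscript $-i$ denote omission of term $i$. Since $\tilde W_{-i}\preceq W_{-i}$, the Sherman–Morrison formula gives

$$\frac{\tilde\tau_i}{1-\tilde\tau_i}=\tilde\omega_ix_i^\top\tilde W_{-i}^{-1}x_i\ge(1-\tau_i)\,\omega_ix_i^\top W_{-i}^{-1}x_i=\tau_i .$$

Thus $\tau_i\le2\tilde\tau_i$. By concavity of the effective dimension, $\mathbb E\sum_i\tau_i\le2d_{2\kappa}\le4d_\kappa$.

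Next let $M(u)=\sup_{t>0}\frac2t\int_{u-t}^{u+t}\psi''$. For all $t$,

$$\phi(u+t)\le\psi(u+t)\le\psi(u)+\psi'(u)t+\tfrac12M(u)t^2 . \tag{12}$$

The Hardy–Littlewood maximal inequality bounds the measure of $\{M>s\}$ by $16G/s$. By (11),

$$\Pr\big[\tau_i\le\tfrac12,\ M(u_i)>s\big]\le32\rho G/s .$$

Call $i$ *good* if $\tau_i\le1/2$ and $M(u_i)\le n\rho G$. The expected number of other indices is at most $8d_\kappa+32$. Integrating the tail bound gives

$$\mathbb E\big[M(u_i)\mathbf 1_{\text{good}}\big]\le\rho G(1+32\log n).$$

Set $q_i=M(u_i)\|x_i\|^2/(n\mu)$ for good $i$, and $q_i=\infty$ otherwise. Strong convexity gives $\|w^\sigma-w^*\|^2\le2G\sigma/\mu$. For good $i$, the quadratic in (12) at $u=u_i$ has slope at most $G$ in magnitude and curvature at most $n\rho G$. Hence, for small enough $\sigma$ and uniformly in the labels, it exceeds $\phi$ at $x_i^\top w^*-y_i$ by at most $\varepsilon$. Expanding it about that point shows that $q$ is an $(\infty,\varepsilon)$-profile.

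Subadditivity and concavity now give

$$\mathbb E\,\mathcal D(q)=O\big((1+d_\kappa)\log2n\big),\qquad\mathbb E\,\mathcal K(q)=O\big((1+\kappa\operatorname{tr}\Sigma)\log2n\big).$$

Apply Markov's inequality to both, and use $\mathcal K\le n\le N$. ∎
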